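# A one-step drift proof of identification in random typed DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Brouillard et al. (2022) showed that, in a growing random typed DAG, the probability that some edge between types remains unoriented obeys an explicit exponential bound. We give a simpler proof of their theorem. We assign the graph a weight of 4, 2, 1 or 0 and observe that each new vertex shrinks the expected weight by a fixed factor. This one inequality yields the original constant and an exponent at least as large, for every number of vertices. The only result we use without proof is the classical characterization of Markov equivalence.

## 1 Introduction

How many variables are needed before the direction of causation between two kinds of variable can be read from observational data? And how much work does it take to prove that this many suffice? Brouillard et al. (2022) answered the first question for random graphs in which all edges between two given types point the same way. Their main theorem bounds the probability that any of these directions is still undetermined after $n$ vertices have arrived.

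This note concerns the second question. The original proof searches for a pattern on three vertices. It reserves a third of the process for each vertex of the pattern, and then estimates the probability that all three searches succeed on time. We show that no such schedule is needed: it is enough to examine the arrival of a single vertex.

**Contributions:**

- We prove the theorem at full strength from one inequality, $\mathbb E[W_{n+1}]\le(1-q/2)\,\mathbb E[W_n]$ (Section 5 and Appendix B.1). The one graphical fact that we borrow from the original paper is reproved (Appendix A).
- As a by-product, we obtain exponential decay for every choice of parameters, including those for which the original exponent is zero (Section 5.1).

## 2 Problem formulation

**Graphs.** The *skeleton* of a directed acyclic graph (DAG) is the graph obtained by forgetting edge directions. A *v-structure* is a triple $b\to a\leftarrow c$ in which $b$ and $c$ are distinct and non-adjacent.

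**Equivalence classes.** Two DAGs on the same vertices are *Markov equivalent* when they have the same $d$-separation relations. By the theorem of Verma and Pearl (1990), this happens exactly when their skeletons agree and their sets of v-structures agree. The identification problem asks which edge directions are common to all equivalent DAGs that respect our background knowledge.

## 3 Related work

**Typed graphs.** The model, the theorem and the orientation rule for forks are due to Brouillard et al. (2022). So is the idea of building a fork by finding a vertex, then a child, then a second child, together with the probabilities of these three steps. We keep these ingredients and replace the probabilistic argument.

That argument cuts the process into three windows of length $m=n/3$ and defines one event per window, each conditional on the earlier ones. It expands the resulting product $(1-\alpha^m)(1-\beta^m)(1-\gamma^m)$ into eight terms, discards three, and bounds four by their maximum. As written, it treats $n/3$ as an integer. A union bound would shorten the expansion, but the windows would remain, and their lengths would still have to be rounded without spoiling the stated constant. Our proof has no windows, no chain of conditional events and no rounding.

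We know of no other earlier proof of the bound. Brouillard, Drouin and Sridhar (2026) study a related model with latent types, but their estimate concerns a different event, the existence of a long oriented path.

**Untyped random graphs.** Katz et al. (2019) also grow a random DAG one vertex at a time. They show that, at constant edge density, the expected logarithm of the size of the Markov equivalence class converges.

**Drift arguments.** Bounding a hitting time by a potential that contracts in expectation is known as *multiplicative drift* (Doerr, Johannsen and Winzen, 2012). Its combination with Markov's inequality is due to Doerr and Goldberg (2010); see also Theorem 5 of Lengler and Steger (2016). Exponential potentials go back to Chernoff (1952) and Hajek (1982). The technique is therefore standard. Our contribution is to apply it to this theorem, with weights that recover its constants. We carry out the argument directly and invoke no drift theorem.

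## 4 Typed directed acyclic graphs

We recall the framework of Brouillard et al. (2022).

**Definition 1 (Consistent t-DAG).** A *t-DAG* is a DAG in which each vertex carries one of the types $t_1,\dots,t_k$. For $i\ne j$, the *t-edge* $E(t_i,t_j)$ consists of all edges with tail of type $t_i$ and head of type $t_j$. The t-DAG is *consistent* if, for all $i\neq j$, at least one of $E(t_i,t_j)$ and $E(t_j,t_i)$ is empty.

**Definition 2 (t-MEC and oriented t-edge).** The *t-MEC* $M_T(D)$ of a consistent t-DAG $D$ consists of the consistent t-DAGs that have the same vertices and types as $D$ and are Markov equivalent to it. A t-edge of $D$ is *oriented* if it is nonempty and none of its edges is reversed in any member of $M_T(D)$.

The last condition says that these edges are directed in the *t-essential graph*, the union of the members of $M_T(D)$.

**Definition 3 (Two-type fork).** For $i\ne j$, an *$(i,j)$-fork* is a triple $b\leftarrow a\to c$ in which $a$ has type $t_i$, and $b,c$ are distinct non-adjacent vertices of type $t_j$.

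**Proposition 4 (Brouillard et al., 2022).** *If a consistent t-DAG contains an $(i,j)$-fork, then $E(t_i,t_j)$ is oriented.*

The reason is that reversing the t-edge would turn the fork into a v-structure. Appendix A gives the proof.

## 5 Identification for random graphs

Fix type probabilities $p_1,\dots,p_k\in(0,1)$ with sum $1$. Fix also edge probabilities $p_{ij}\in[0,1]$ such that $p_{ij}p_{ji}=0$ whenever $i\ne j$.

**Definition 5 (Growing random t-DAG).** Let $D^0$ be the graph with no vertices. To obtain $D^{n+1}$ from $D^n$, add a vertex $v_{n+1}$ whose type is $t_j$ with probability $p_j$, independently of the past. Given that its type is $t_j$, each older vertex of type $t_i$ sends it an edge with probability $p_{ij}$, independently of all other choices.

Each $D^n$ is a consistent t-DAG, and only the t-edges indexed by
$$I=\{(i,j): i\ne j,\ p_{ij}>0\}$$
can be nonempty. Let $U$ be the number of pairs $(i,j)\in I$ for which $E(t_i,t_j)$ is not oriented in $D^n$. This count includes t-edges that are still empty. Leaving those out can only lower $U$, so our bounds hold under either convention.

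**Theorem 6.** *For $(i,j)\in I$, let*
$$q_{ij}=\min\{p_i,\ p_jp_{ij}(1-p_{jj})\},\qquad r_{ij}=-\tfrac13\ln(1-q_{ij}).$$
*Then, for every $n\ge0$,*
$$P(U>0)\ \le\ 4\sum_{(i,j)\in I}\Big(1-\frac{q_{ij}}2\Big)^n\ \le\ 4\sum_{(i,j)\in I}e^{-r_{ij}n}.$$

Since $r_{ij}=-\frac13\max\big[\ln(1-p_i),\ \ln(1-p_jp_{ij}(1-p_{jj}))\big]$, the outer inequality is exactly the main theorem of Brouillard et al. (2022), which is stated there for $n\ge3$.

The proof is in Appendix B.1, and its idea is as follows. The graph starts with weight 4. The weight becomes 2 when a vertex of type $t_i$ appears, 1 when an edge of $E(t_i,t_j)$ appears, and 0 when a fork appears. Whatever the current graph, the next vertex removes at least half of the weight with probability at least $q_{ij}$. The constant 4 in the theorem is the initial weight.

Full identification follows when there are no edges within a type.

**Corollary 7 (Brouillard et al., 2022).** *If $p_{jj}=0$ for every $j$, then the bounds of Theorem 6 also hold for $P(|M_T(D^n)|>1)$.*

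Indeed, every edge then belongs to a t-edge. Members of the t-MEC share a skeleton, so $U=0$ forces $M_T(D^n)=\{D^n\}$.

### 5.1 Densely connected types

The exponent $r_{ij}$ vanishes when $p_{jj}=1$, because an $(i,j)$-fork cannot occur. Aiming the same weights at a v-structure removes this exception. The following result, proved in Appendix B.2, is not needed for Theorem 6.

**Proposition 8.** *The first inequality of Theorem 6 remains true when $q_{ij}$ is replaced by*
$$\tilde q_{ij}=\min\big\{p_i,\ p_jp_{ij}\max(p_{jj},1-p_{jj})\big\}>0.$$

## 6 Discussion

The identification theorem rests on two observations: a fork cannot be reversed, and each new vertex contracts the expected weight. Dropping the windows costs nothing in strength. The exponent $-\ln(1-q_{ij}/2)$ is at least $r_{ij}$, and their ratio tends to $3/2$ as $q_{ij}\to0$. We do not claim that this exponent is optimal. Like the original theorem, our results say nothing about the orientation of edges within a type.

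## Appendix A. Proof of the fork rule

**Proposition 4.** *If a consistent t-DAG contains an $(i,j)$-fork, then $E(t_i,t_j)$ is oriented.*

**Proof.** Let $b\leftarrow a\to c$ be the fork. Both of its edges lie in $E(t_i,t_j)$. If a member of the t-MEC reverses one edge of $E(t_i,t_j)$, then it reverses all of them, since it is consistent and has the same skeleton. It then has the new v-structure $b\to a\leftarrow c$, contradicting Markov equivalence. ∎

## Appendix B. Identification results for random graphs

### B.1 Proof of convergence

**Theorem 6.** *For every $n\ge0$,*
$$P(U>0)\le4\sum_{(i,j)\in I}(1-q_{ij}/2)^n\le4\sum_{(i,j)\in I}e^{-r_{ij}n}.$$

**Proof.** Fix $(i,j)\in I$ and write $q=q_{ij}$. Set $W_n=0$ if $D^n$ contains an $(i,j)$-fork. Otherwise, define $W_n$ by the first row below that applies, fixing any witnesses $a,b$ in $D^n$.

| $D^n$ contains | $W_n$ | $W_{n+1}\le W_n/2$ if $v_{n+1}$ | Probability given $D^n$ |
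|---|---|---|---|
| an edge $a\to b$ of $E(t_i,t_j)$ | 1 | has type $t_j$ and is a child of $a$ but not of $b$ | $p_jp_{ij}(1-p_{jj})$ |
| a vertex $a$ of type $t_i$ | 2 | has type $t_j$ and is a child of $a$ | $p_jp_{ij}$ |
| no vertex of type $t_i$ | 4 | has type $t_i$ | $p_i$ |

The weight never increases, because $D^n$ is an induced subgraph of $D^{n+1}$. Every probability in the table is at least $q$, so
$$\mathbb E[W_{n+1}\mid D^n]\le(1-q/2)\,W_n.$$
By Proposition 4, Markov's inequality and $W_0=4$,
$$P\big(E(t_i,t_j)\text{ is not oriented in }D^n\big)\le P(W_n\ge1)\le\mathbb E[W_n]\le4(1-q/2)^n.\tag{1}$$
Summing over $I$ gives the first inequality. For the second, $q\le\min(p_i,p_j)\le\frac12$, so
$$(1-q/2)^3\le1-\tfrac32q+\tfrac34q^2\le1-q=e^{-3r_{ij}}.\qquad∎$$

### B.2 Proof for densely connected types

**Proposition 8.** *For every $n\ge0$, we have $P(U>0)\le4\sum_{(i,j)\in I}(1-\tilde q_{ij}/2)^n$.*

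**Proof.** It suffices to prove (1) with $q=\tilde q_{ij}$ for each $(i,j)\in I$. If $p_{jj}\le\frac12$, then $\tilde q_{ij}=q_{ij}$ and this has been done.

Suppose that $p_{jj}>\frac12$. Set $W_n=0$ if $D^n$ contains a v-structure $a\to c\leftarrow b$ with $a$ of type $t_i$ and $b,c$ of type $t_j$. In that case every member of the t-MEC contains $a\to c$, so consistency implies that $E(t_i,t_j)$ is oriented. Otherwise, define $W_n$ by the first row below that applies.

| $D^n$ contains | $W_n$ | $W_{n+1}\le W_n/2$ if $v_{n+1}$ | Probability given $D^n$ |
|---|---|---|---|
| non-adjacent $a,b$ of types $t_i,t_j$ | 1 | has type $t_j$ and is a child of both | $p_jp_{ij}p_{jj}$ |
| a vertex $b$ of type $t_j$ | 2 | has type $t_i$ and is not a child of $b$ | $p_i$, since $p_{ji}=0$ |
| no vertex of type $t_j$ | 4 | has type $t_j$ | $p_j$ |

Again $W_0=4$, the weight never increases, and every probability in the table is at least $\tilde q_{ij}$. Hence (1) follows as before. ∎
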